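\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cH{\mathcal{H}}
\newcommand\eps{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{deff}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title[Correlated Equilibria in Switching Games]{A Short Construction of Correlated Equilibria in Finite-Horizon Stochastic Switching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Ludkovski's theorem on two-player stochastic switching games in discrete time and on a finite horizon. For integrable profits, any measurable rule that selects correlated equilibria of $2\times2$ games yields a correlated equilibrium of the switching game, whose values solve a dynamic programming equation. Both facts follow from one telescoping sum. The theorem also identifies the equilibrium controls with those glued from a cascade of stopping games. We obtain this by counting switches, provided each stopping game opens one date after the previous one ends, as the information structure of the model requires. A two-period example shows that the identification is false if it may open on the same date.
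\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the stochastic \emph{switching games} introduced by Ludkovski \cite{Lud} to model two electricity producers who compete for emission allowances. At each date, each producer keeps her plant in its current regime or pays to switch it on or off. The joint regime then drives the allowance price.

The main result of \cite{Lud} is its Theorem 3.4.\footnote{All references to \cite{Lud}, including the comments in Section \ref{sec:example}, concern the arXiv version.} It starts from an arbitrary \emph{correlation law}, a rule that picks a correlated equilibrium in every $2\times2$ game, and makes three assertions. First, the law generates a correlated equilibrium of the switching game. Second, the game values solve a backward recursion. Third, the equilibrium controls can be glued together from a doubly indexed cascade of stopping games. The proof in \cite{Lud}, the only one we know of, draws on single-agent optimal switching \cite{CL} and on correlated equilibria of stopping games \cite{RS}. It solves games with limited numbers of switches by a double induction, and then removes the limits.

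Our proof needs none of these steps. We take the recursion as a definition and write the gain from any deviation as a sum of one-period gains. Each term is nonpositive by the definition of a correlation law, which gives the first two assertions. The third holds because a player with one switch in hand for every remaining date is unconstrained. The law remains arbitrary, deviations may be randomized and history dependent, and profits need only be integrable. The triangle inequality for switching costs, which is used in \cite{Lud}, plays no role.

The third assertion requires a timing convention. In the switching game, moves at a given date are simultaneous and are observed afterwards. We therefore let each stopping game open at the date following the previous switch. Formula (20) of \cite{Lud}, read literally, lets it open at the same date. We show that under that reading the assertion is false, in an example that works for every correlation law.

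Our tools come from two bodies of work, and we claim no novelty for either. The first is value iteration in stochastic games, which goes back to Shapley \cite{Sha}; see Rieder \cite{Rie} for non-zero-sum games on Borel spaces. The closest argument is that of Kearns, Mansour and Singh \cite[Theorem 1]{KMS}. They show, for finitely many states and Markov policies, that an arbitrary selection of one-period Nash equilibria gives a finite-horizon Nash equilibrium. Value iteration with correlated equilibria is studied in \cite{ZGL}. The second is the telescoping verification argument of stochastic control, known in reinforcement learning as the performance difference lemma \cite{KL}; see \cite[Section 9]{DL} for a recent use in games. We keep the recursion of \cite{KMS} and replace its induction over subgames by this identity. As a result, a deviation never has to be reduced to a Markov one, or split into a first move and continuation strategies. What we add is the reduction of the whole theorem, cascade included, to this computation, together with the counterexample.

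Section \ref{sec:model} sets up the game and Section \ref{sec:proof} proves the theorem. Section \ref{sec:example} contains the counterexample, which the proof does not use. Section \ref{sec:conclusion} comments on the scope of the argument.

\section{The Switching Game between Two Producers}\label{sec:model}

\subsection{Price Dynamics}
Fix a horizon $T$. Let $u_i(t)\in\{0,1\}$ be the regime (off or on) of producer $i\in\{1,2\}$ during period $t$. As in \cite{Lud}, the prices of electricity and allowances follow
\begin{equation}\label{eq:prices}
\begin{aligned}
P_{t+1}&=G(P_t,\eps^P_t),\\
X_{t+1}&=X_t\exp\Bigl(\kappa_X\bigl(\log(\bar X+g_1u_1(t)+g_2u_2(t))-\log X_t\bigr)+\sigma_X\eps^X_t\Bigr),
\end{aligned}
\end{equation}
where $G$ is measurable and the pairs $\eps_t=(\eps^P_t,\eps^X_t)$ are i.i.d.\ Gaussian. The main example is the log-Ornstein--Uhlenbeck model $G(p,e)=p\exp(\kappa_P(\bar P-\log p)+\sigma_Pe)$.

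A \emph{state} $z=(p,x,\zeta)$ lists the current prices and the regimes $\zeta\in\{0,1\}^2$ inherited from the previous period. An \emph{action pair} is an element $d\in A\triangleq\{0,1\}^2$, where $d_i=1$ means that player $i$ switches. The new regime is $\zeta\oplus d$, with addition modulo $2$. By \eqref{eq:prices}, the next state is a measurable function $F(z,d,\eps_t)$.

\subsection{Objective}
Let $\phi_i(p,x,u_i)$ be the running profit $(a_ip-b_ix-c_i)u_i$, or a truncation of it. Let $K_{i,j,1-j}$ be the cost to player $i$ of leaving regime $j$. The one-period reward $r=(r_1,r_2)$ is
\[
r_i(z,d)\triangleq\phi_i(p,x,\zeta_i\oplus d_i)-d_iK_{i,\zeta_i,1-\zeta_i}.
\]
Nothing is paid at date $T$. Our only assumption is the following.
\begin{itemize}
\item[(A)] From every initial state, and along every deterministic sequence of action pairs, the rewards are integrable.
\end{itemize}
This covers the bounded payoffs required in \cite{Lud}. In the log-Ornstein--Uhlenbeck model it holds with or without truncation, because prices are log-normal under deterministic actions.

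\subsection{Signals and Randomized Strategies}
A \emph{communication device} $\gamma$ assigns to each date $t<T$ and state $z$ a probability $\gamma_t(z,\cdot)$ on $A$, measurably in $z$. At date $t$ a mediator draws a pair of signals $\mu(t)\in A$ from this law and tells player $i$ only $\mu_i(t)$. To make the draw, he cuts $[0,1)$ into four intervals of lengths $\gamma_t(z,d)$ and sees which one contains a uniform variable $\eta_t$. Let $\xi=(\xi_1,\xi_2)$ collect the private randomizations of the players. The variables $\xi,\eps_0,\eta_0,\eps_1,\eta_1,\dots$ are independent.

A \emph{strategy} of player $i$ chooses $d_i(t)$ as a measurable function of $\xi_i$, the states and her own signals up to date $t$, and the actions before date $t$. She \emph{obeys} if $d_i(t)=\mu_i(t)$ for all $t$. Given a starting point $(s,z)$, a pair of strategies generates the states $Z_s=z$, $Z_{t+1}=F(Z_t,d(t),\eps_t)$ and the payoffs
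\[
J_i(s,z;d)\triangleq\E\sum_{t=s}^{T-1}r_i(Z_t,d(t)).
\]
Put $\cH_t\triangleq\sigma(\xi,\eps_\ell,\eta_\ell:\ell<t)$. We use three immediate consequences of the construction:
\begin{itemize}
\item[(P1)] $Z_t$ is $\cH_t$-measurable, and $\PP(\mu(t)=d\mid\cH_t)=\gamma_t(Z_t,d)$ for $d\in A$;
\item[(P2)] $d_i(t)$ is measurable with respect to $\cH_t\vee\sigma(\mu_i(t))$;
\item[(P3)] $\eps_t$ is independent of $(Z_t,d(t))$.
\end{itemize}

For unbounded profits we also need a dominating function. With $|\cdot|$ the maximum norm, set
\[
W_T\triangleq0,\qquad W_t(z)\triangleq\sum_{d\in A}\bigl(|r(z,d)|+\E\,W_{t+1}(F(z,d,\eps_t))\bigr).
\]
When unrolled, $W_t(z)$ is a finite sum of expected absolute rewards along deterministic action sequences, so it is finite by (A). By (P3), under any strategies,
\begin{equation}\label{eq:W}
\E|r(Z_t,d(t))|+\E\,W_{t+1}(Z_{t+1})\le\E\,W_t(Z_t)\le\dots\le W_s(z)<\infty.
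\end{equation}

\subsection{Correlated Equilibria}
\begin{deff}
A device $\gamma$ is a correlated equilibrium point (CEP) of the switching game if, from every starting point $(s,z)$, obedience maximizes the payoff of each player over all her strategies when the other player obeys. The payoffs under joint obedience are the game values.
\end{deff}

A $2\times2$ game is a map $H=(H_1,H_2):A\to\R^2$. With $e_1=(1,0)$ and $e_2=(0,1)$, let
\[
D_iH(d)\triangleq H_i(d\oplus e_i)-H_i(d)
\]
be the gain to player $i$ from reversing her action. Following Aumann \cite{Aum}, a probability $q$ on $A$ is a CEP of $H$ if
\begin{equation}\label{eq:CE}
\sum_{d:\,d_i=j}q(d)\,D_iH(d)\le0\qquad\text{for } i\in\{1,2\},\ j\in\{0,1\}.
\end{equation}
A \emph{correlation law} is a measurable map $\Gamma$ such that $\Gamma(t,z,H)$ is a CEP of $H$ for all $t$, $z$ and $H$.

\begin{rem}\label{rem:history}
In \cite{Lud} the selection may depend on $\omega$. Since devices there are adapted to the public filtration, this means dependence on past prices and actions. To cover that case, let $z$ stand for the whole public history and let $F$ append the latest actions and prices. The proofs are unchanged, and the device and values become functions of the history.
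\end{rem}

\begin{rem}
The theorem takes $\Gamma$ as given, but one is easy to write down from the familiar classification of $2\times2$ games (see \cite{CA}). If $H$ has a pure Nash equilibrium, take the first one in a fixed order. Otherwise a strictly improving edge leaves each corner of the square $A$. There are only four edges, so $D_1H(d)\,D_2H(d)<0$ at every corner. Take $q(d)$ proportional to $|D_1H(d)\,D_2H(d)|^{-1}$. Then $q(d)D_1H(d)$ is proportional to $-1/D_2H(d)$, which is negated when $d_2$ is reversed. The two terms in \eqref{eq:CE} thus cancel for $i=1$, and likewise for $i=2$. This rule is Borel in $H$, so existence needs no fixed point or measurable selection theorem.
\end{rem}

\section{Construction of the Equilibrium}\label{sec:proof}

We define the candidate equilibrium, compute the payoff of arbitrary strategies against it, and recall the cascade. The theorem then follows directly.

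\subsection{Recursive Construction}
Fix a correlation law $\Gamma$. Put $V_T\triangleq(0,0)$, and for $t=T-1,\dots,0$ define
\begin{align}
H_t(z,d)&\triangleq r(z,d)+\E\,V_{t+1}(F(z,d,\eps_t)),\label{eq:H}\\
\gamma_t(z,\cdot)&\triangleq\Gamma\bigl(t,z,H_t(z,\cdot)\bigr),\qquad
V_t(z)\triangleq\sum_{d\in A}\gamma_t(z,d)\,H_t(z,d).\label{eq:V}
\end{align}
Each step preserves measurability and the bounds $|H_t|,|V_t|\le W_t$, so these functions are well defined. We write $H_{i,t}$ and $V_{i,t}$ for their components.

\begin{lemm}\label{lem:identity}
Assume \textup{(A)}. Under the device $\gamma$ of \eqref{eq:V}, every pair of strategies satisfies
\begin{equation}\label{eq:identity}
J_i(s,z;d)-V_{i,s}(z)=\sum_{t=s}^{T-1}\E\bigl[H_{i,t}(Z_t,d(t))-H_{i,t}(Z_t,\mu(t))\bigr].
\end{equation}
\end{lemm}

\begin{proof}
All terms are integrable by \eqref{eq:W}. Using \eqref{eq:H} with (P3), and \eqref{eq:V} with (P1), we get
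\begin{align*}
\E\,H_{i,t}(Z_t,d(t))&=\E\,r_i(Z_t,d(t))+\E\,V_{i,t+1}(Z_{t+1}),\\
\E\,H_{i,t}(Z_t,\mu(t))&=\E\,V_{i,t}(Z_t).
\end{align*}
Subtract and sum over $t$. The values telescope to $-V_{i,s}(z)$.
\end{proof}

\subsection{The Sequential Stopping Games}\label{sec:cascade}
This subsection only defines the objects in the third assertion. Suppose the players have $n,m\ge1$ switches left. In the $(n,m)$ stopping game of \cite[Section 3.3]{Lud}, to stop is to make one's next switch. If $d=(0,0)$, the players collect the running profit and the same game continues. Otherwise they pay for their switches and pass to the $(n-d_1,m-d_2)$ game in the new regime.

A move made at date $t$ becomes public at date $t+1$ \cite[Section 2.3]{Lud}. Hence the new regime is held during period $t$, and the next chance to stop comes at $t+1$. The date-$t$ matrix of the $(n,m)$ game is therefore
\begin{equation}\label{eq:Hnm}
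H^{n,m}_t(z,d)\triangleq r(z,d)+\E\,V^{n-d_1,\,m-d_2}_{t+1}(F(z,d,\eps_t)),\qquad d\in A.
\end{equation}
The last step of the proof of \cite[Theorem 3.4]{Lud} also replaces the stopping payoffs by next-date expressions of this kind. Section \ref{sec:example} treats the same-date alternative.

As in \cite[Section 3.2]{Lud}, the device and value of the stopping game come from applying $\Gamma$ backward in time:
\begin{equation}\label{eq:Vnm}
\gamma^{n,m}_t(z,\cdot)\triangleq\Gamma\bigl(t,z,H^{n,m}_t(z,\cdot)\bigr),\qquad
V^{n,m}_t(z)\triangleq\sum_{d\in A}\gamma^{n,m}_t(z,d)\,H^{n,m}_t(z,d).
\end{equation}
When $n=0$ or $m=0$, a player without switches is frozen and the other optimizes alone. Of these boundary cases we need only that $V^{n,m}_T=0$ for all $n,m\ge0$.

The glued controls $u^{n,m}$ of \cite[(21)]{Lud} follow the signals of the current stopping game until it ends, and then those of the next. That is, if player $i$ has switched $k_i$ times before date $t$, the players obey signals drawn from $\gamma^{n-k_1,\,m-k_2}_t(Z_t,\cdot)$.

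\subsection{Equilibrium of the Switching Game}

\begin{thm}[cf.\ {\cite[Theorem 3.4]{Lud}}]\label{thm:main}
Assume \textup{(A)} and let $\Gamma$ be any correlation law.
\begin{enumerate}
\item[(i)] The device $\gamma$ of \eqref{eq:V} is a CEP of the switching game.
\item[(ii)] Its game values are the functions $V_{i,t}$. For $t<T$ and $z=(p,x,\zeta)$ they solve
\begin{equation}\label{eq:DP}
V_{i,t}(z)=\sum_{d\in A}\gamma_t(z,d)\bigl(Y_{i,t}(\zeta\oplus d)-d_iK_{i,\zeta_i,1-\zeta_i}\bigr),
\end{equation}
where $Y_{i,t}(u)\triangleq\phi_i(p,x,u_i)+\E^u[V_{i,t+1}(P_{t+1},X_{t+1},u)\mid P_t=p,X_t=x]$ and $\E^u$ refers to \eqref{eq:prices} in regime $u$.
\item[(iii)] For the cascade \eqref{eq:Hnm}--\eqref{eq:Vnm}, we have $V^{n,m}_t=V_t$ whenever $n,m\ge T-t$, and the equilibrium controls coincide with $u^{T,T}$.
\end{enumerate}
\end{thm}

\begin{proof}
If both players obey, the right side of \eqref{eq:identity} vanishes, so their payoffs are $V_{i,s}(z)$. Equation \eqref{eq:DP} is \eqref{eq:H}--\eqref{eq:V} written out.

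Now let player $i$ use any strategy while the other obeys. By (P2), there are $B_0,B_1\in\cH_t$ such that on $\{\mu_i(t)=j\}$ she disobeys at date $t$ exactly when $B_j$ occurs. By (P1), the $t$-th term of \eqref{eq:identity} equals
\[
\sum_{j=0}^1\E\Bigl[1_{B_j}\sum_{d:\,d_i=j}\gamma_t(Z_t,d)\,D_iH_t(Z_t,d)\Bigr],
\]
which is nonpositive by \eqref{eq:CE}. This proves (i) and (ii).

The equality in (iii) is trivial at date $T$. Suppose it holds at date $t+1$, and let $n,m\ge T-t$. Then $n-d_1,\,m-d_2\ge T-t-1$ for every $d$, so $H^{n,m}_t=H_t$. Hence $\gamma^{n,m}_t=\gamma_t$ and $V^{n,m}_t=V_t$. Finally, a player switches at most $t$ times before date $t$. So after any history $u^{T,T}$ obeys signals drawn from $\gamma_t^{T-k_1,\,T-k_2}=\gamma_t$.
\end{proof}

\begin{rem}
The proof did not need to know that $\gamma^{n,m}$ is an equilibrium of its stopping game with value $V^{n,m}$, but the same computation shows this. When $d\ne(0,0)$, pay $H^{n,m}_t(z,d)$ at once and send the state to a cemetery with zero rewards. For this game \eqref{eq:H}--\eqref{eq:V} become \eqref{eq:Hnm}--\eqref{eq:Vnm}, and all terms are still dominated by $W_t$. The proofs of Lemma \ref{lem:identity} and of (i) apply as they stand.
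\end{rem}

\section{A Two-Period Example}\label{sec:example}

Read literally, \cite[(20)]{Lud} evaluates the next stopping game at the date of the switch, with stopping allowed again at that date. This keeps the entry $d=(0,0)$ of \eqref{eq:Hnm} and replaces the other three by
\begin{equation}\label{eq:literal}
\hat H^{n,m}_{i,t}(z,d)\triangleq\hat V^{n-d_1,\,m-d_2}_{i,t}(p,x,\zeta\oplus d)-d_iK_{i,\zeta_i,1-\zeta_i}.
\end{equation}
We put hats on the resulting objects. A player can now answer her rival's switch within the same period. We show that in the game below, \emph{for every correlation law, $\hat u^{T,T}$ is not an equilibrium of the switching game and $(\hat\gamma^{T,T},\hat V^{T,T})$ does not solve \eqref{eq:DP}.}

\subsection{The Game}
Take $T=2$, $P_t\equiv8$, $X_0=8$, and
\[
\kappa_X=1,\quad\sigma_X=0,\quad\bar X=1,\quad(g_1,g_2)=(2,4),\quad a_i=b_i=c_i=1.
\]
The initial regime is $\zeta=(0,1)$. Entry by player 1 and exit by player 2 are free, while reversing either move is expensive:
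\[
K_{1,0,1}=K_{2,1,0}=0,\qquad K_{1,1,0}=K_{2,0,1}=100.
\]
These costs satisfy the triangle inequality. A running plant earns $-1$ at date $0$, and $w=6-2u_1(0)-4u_2(0)\ge0$ at date $1$.

At date $1$ each player's reward depends only on her own action. Player 1 gets $w$. Player 2 gets $w$ if she is still on, and $0$ otherwise. With rows $d_1=0,1$ and columns $d_2=0,1$, this gives
\[
H_0=\begin{pmatrix}(2,1)&(6,0)\\(-1,-1)&(3,0)\end{pmatrix}.
\]
Whatever player 2 does, player 1 gains $3$ by postponing entry to date $1$. So in no equilibrium of the switching game does she enter at date $0$.

\subsection{The Same-Date Cascade}
At date $1$, each player's value in the cascade \eqref{eq:literal} is her single-agent optimum for her remaining number of switches. This follows by induction on $n+m$: no entry of her matrix exceeds that optimum, and one of her two actions guarantees it. For $n,m\ge1$ the date-$1$ values thus agree with $V_1$.

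At date $0$, the same induction shows that all values lie in $[-1,6]$, since no entry exceeds $6$ and staying put guarantees $-1$. A reversal yields at most $6-100$. It is therefore strictly dominated, and by \eqref{eq:CE} it is never signalled. Once one player has moved, the other simply makes a best reply.

If player 1 alone enters, player 2 exits at the same date, because $0>-1$. If player 2 alone exits, player 1 waits, because $6>3$. Therefore
\[
\hat H^{2,2}_0=\begin{pmatrix}(2,1)&(6,0)\\(3,0)&(3,0)\end{pmatrix}.
\]
Let $q$ be any CEP of this matrix. The inequalities \eqref{eq:CE} for $(i,j)=(2,1),(1,0),(1,1)$ read
\[
q(0,1)\le0,\qquad q(0,0)-3q(0,1)\le0,\qquad -q(1,0)+3q(1,1)\le0.
\]
The first two give $q(0,1)=q(0,0)=0$. So player 1 enters at date $0$ with certainty, and $\hat u^{2,2}$ is not an equilibrium. Her value in the cascade is $3$. The right side of \eqref{eq:DP} is $-q(1,0)+3q(1,1)$, which is at most $0$ by the third inequality. So \eqref{eq:DP} fails as well.

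\begin{rem}
The absence of noise is inessential. Take the log-Ornstein--Uhlenbeck model with $P_0=8$, $\bar P=\log8$ and small $\sigma_P,\sigma_X>0$. The date-$1$ values are still single-agent optima, and these are Lipschitz in $P_1-X_1$. Their expectations therefore converge to those above as the volatilities vanish. The strict comparisons at date $0$ persist, the two bottom entries of $\hat H^{2,2}_0$ remain equal, and both conclusions follow as before.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

With integrable profits and a finite horizon, the equilibrium property and the dynamic programming equation both follow from the identity \eqref{eq:identity}. When each stopping game opens at the next date, the $(T,T)$ cascade computes the same matrices as the direct recursion. The numerical algorithms of \cite{Lud} are built on \eqref{eq:DP}, so the example of Section \ref{sec:example} does not affect them.

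Two features of the model are essential to the argument. First, signals are revealed one date at a time. If a player learns her whole recommended policy in advance, backward induction with an arbitrary selection can fail \cite[Section 1.2]{ADF}. Second, time is discrete, which bounds the number of switches. Continuous-time switching games, such as those of \cite{LL}, are not covered.

\end{document}
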